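# Exact neural mass models without post-inhibitory rebound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Next generation neural mass models are derived from θ-neurons with Lorentzian distributed drives. Unlike first order firing rate models they ring, so that the rate can overshoot its baseline after a pulse of inhibition. We ask whether this is a property of spiking or of the Lorentzian. We consider an infinite, noise-free, initially asynchronous population of θ-neurons with any density of drives $L$ that gives a finite non-zero rate, forced by a common conductance with reversal potential $v_{\rm syn}<0$. Three properties of the fully nonlinear response are decided by the single function $M(\eta)=(\eta+v_{\rm syn}^2)L(\eta)$, $\eta>0$. Overshoot is impossible at all levels of tonic conductance if and only if $M$ is completely monotone. An exact neural mass of dimension $n$ exists if and only if $M$ is rational of degree at most $n$. Events are forgotten exactly after a fixed time if and only if $M$ is band-limited as a function of $\sqrt\eta$. For one power law density the classical first order shunting equation is exact, with no synchrony variable. We also show that two rebound-free populations that inhibit each other, without self-coupling, have no stable rhythm.

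## 1 Introduction

Classical neural mass models, such as those of Wilson and Cowan [1] and Grossberg [2], describe a population by a rate that relaxes towards a function of its input. Exact reductions of θ-neuron networks, built on the Ott–Antonsen ansatz [3], have a different form [4, 5]. In the model of Coombes and Byrne [6], which includes synaptic conductances and reversal potentials, the rate is a function of a complex order parameter. A brief event disturbs the synchrony of the population, and the rate rings as it recovers. Devalle *et al*. [7] and Clusella *et al*. [8] have shown that this mechanism produces resonances and rhythms that the corresponding classical models miss. They recover the classical models in the limit of slow synapses.

These results concern a Lorentzian distribution of drives. Other rational densities give larger systems of ordinary differential equations (ODEs) [9, 10, 11], and mixtures of Lorentzians have recently been fitted to data [12]. Pietras and Montbrió [11] compare several unimodal families and find that, gap junctions aside, they typically behave alike. One might therefore expect every population of θ-neurons to ring. A population of perfect integrators can follow its input faithfully [13], but a θ-neuron has a phase dependent response, and a strong common pulse will synchronise such cells whatever their heterogeneity.

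Here we ask which heterogeneous populations, if any, nevertheless have the firing rate behaviour of a classical neural mass. For inhibitory conductances and asynchronous initial states we give necessary and sufficient conditions on the density, valid for inputs of any size and speed. We are not aware of an earlier example of a θ-neuron population without rebound, or with an exact one dimensional rate equation. The second of these depends on the reversal potential used in [6], and is impossible with current based input.

In §2 we isolate the properties of classical models that we wish to test. In §3 we represent the firing rate for a general density and compute its linear response. In §4 we prove three classification theorems and apply the first to networks. Finally in §5 we discuss the scope of the results.

## 2 Firing rate modelling

By an *input* we mean a conductance $g(t)=\gamma+u(t)$. The constant $\gamma\ge0$ is the *tonic level*. The event $u\ge0$ has locally bounded variation and vanishes before some time $t_0$. Until then the population is stationary, with rate $f(\gamma)$. We write $r,\tilde r$ for the rates evoked by inputs $g,\tilde g$.

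A classical model of an inhibited population is $\tau_0\dot r=-r+f(g)$, with $f$ decreasing. It has the first three of the following properties, with $n=1$, and its limit $\tau_0\to0$ has the fourth.

* The population is **rebound-free** if $r(t)\le f(\gamma)$ for every tonic level, every event and every $t$.
* It obeys the **comparison principle** if $g\le\tilde g$ implies $r\ge\tilde r$, for any two inputs with the same tonic level.
* It has an **exact neural mass of dimension $n$** if there are $C^1$ functions $F,H$, and a point $x_0$ in an open subset of $\mathbb R^n$ with $F(x_0,0)=0$, such that the solution of $\dot x=F(x,g)$, $x(t_0)=x_0$, gives $r=H(x)$ for every input with $\gamma=0$. Synaptic variables are not counted in $n$.
* It has **memory $\tau$** if $r(t)=\tilde r(t)$ whenever two inputs with $\gamma=0$ agree on $[t-\tau,t]$.

Rebound here means an overshoot of the rate under a prescribed conductance. It should be distinguished from the rebound in spectral power of a recurrently coupled population, which is simulated in [6].

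## 3 θ-neuron population and reduction

We take the neuron model of [6],

$$\dot\theta=(1-\cos\theta)+(1+\cos\theta)(\eta+gv_{\rm syn})-g\sin\theta,$$

and put $w=-v_{\rm syn}>0$. The voltage $v=\tan(\theta/2)$ satisfies

$$\dot v=v^2+\eta-g(t)(v+w),\tag{1}$$

with a spike whenever it passes through infinity. The drives $\eta$ have a probability density $L$, and we assume only that $0<\int_0^\infty\sqrt\eta\,L\,d\eta<\infty$. We define

$$M(\eta)=(\eta+w^2)L(\eta),\qquad \eta>0 .$$

The factor $\eta+w^2$ is the speed with which a neuron crosses the reversal potential. Functions that agree almost everywhere will be identified.

A tonic level can be removed by the shifts $v\to v-\gamma/2$ and $\eta\to\eta-c$. These preserve the form of (1), with $g$ replaced by $u$, $w$ by $W$, and $M(\eta)$ by $M(\eta+c)$, where

$$W=w+\gamma/2,\qquad c=W^2-w^2 .\tag{2}$$

In particular $f(\gamma)=\pi^{-1}\int_c^\infty\sqrt{\eta-c}\,L\,d\eta$.

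### 3.1 Mean field representation

Let $\gamma=0$. In the stationary state a neuron with $\eta\le0$ rests at $-\sqrt{-\eta}$. For $\eta>0$ the voltage has a Cauchy law with centre $0$ and half-width $\sqrt\eta$. The flow of (1) acts by Möbius maps, which preserve Cauchy laws. At later times the centre and half-width are therefore $\operatorname{Re}z$ and $\operatorname{Im}z$, where

$$\dot z=z^2+k^2-g(z+w),\qquad z(t_0)=ik,\tag{3}$$

and $k=\sqrt\eta$. The flux through infinity is $\operatorname{Im}z/\pi$ [5]. Neurons with $\eta\le0$ cannot cross $v=0$ and never fire. Hence

$$r(t)=\frac1\pi\int_0^\infty L(\eta)\operatorname{Im}z(t,\eta)\,d\eta .\tag{4}$$

We shall solve (3) for all $\operatorname{Im}k\ge0$, and write $z(t,\zeta)$ with $\zeta=k^2$. The open half-plane corresponds to $\zeta\notin[0,\infty)$, and real $k$ to the two sides of the cut. In spectral theory $z$ is known as a Weyl function, and the next lemma is of a standard type (see for example [14]).

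**Lemma 1.**

(a) *The solution of (3) exists for all $t$. It is continuous in $k$, analytic for $\operatorname{Im}k>0$, and conjugated by $k\to-\bar k$. We have $\operatorname{Im}z>0$ if $\operatorname{Re}k>0$, and $z\le0$ if $\operatorname{Re}k=0$.*

(b) *For $t_0\le t\le t_0+T$ we have $|z-ik|\le C$, where $C$ depends only on $w$, $T$ and a bound for the total variation of $g$ up to time $t_0+T$.*

(c) *For $\zeta,\zeta'\notin[0,\infty)$, with the left side read as a derivative if $\zeta=\zeta'$,*

$$\frac{z(t,\zeta)-z(t,\zeta')}{\zeta-\zeta'}=\frac1\pi\int_0^\infty\frac{\operatorname{Im}z(t,\eta)}{(\eta-\zeta)(\eta-\zeta')}\,d\eta .\tag{5}$$

*Proof.* (a) Write $z=-\dot y/y$, where $\ddot y+g\dot y+(k^2-gw)y=0$, $y(t_0)=1$ and $\dot y(t_0)=-ik$. With $p=\exp\int_{t_0}^tg$ we have

$$\frac{d}{dt}\big[p\operatorname{Im}(-\dot y\bar y)\big]=\operatorname{Im}(k^2)\,p|y|^2 .$$

If $\operatorname{Re}k>0$ the bracket starts positive and does not decrease, so $y\ne0$ and $\operatorname{Im}z>0$. The case $\operatorname{Re}k<0$ follows by conjugation. If $\operatorname{Re}k=0$ then $z$ is real and could only blow up to $+\infty$. This is excluded because $0$ is a supersolution. Continuity and analyticity are inherited from $y$.

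(b) The function $b=(ik-z)/(ik+z)$ satisfies

$$\dot b=2ikb+\frac g2(1-b^2)+\frac{gw}{2ik}(1+b)^2,\qquad b(t_0)=0 .$$

Integration by parts gives $\int_{t_0}^te^{2ik(t-s)}g(s)\,ds=O(1/|k|)$. Thus $|b(t)|\le C/|k|+\int_{t_0}^tg|b|$ for as long as $|b|\le1/2$. For large $|k|$, Gronwall's inequality gives $b=O(1/|k|)$ on the whole interval, and $z-ik=-2ikb/(1+b)$ is bounded. For bounded $k$ the claim follows by compactness. Indeed $z$ is continuous in $t$, $k$ and $g\in L^1$, and inputs of uniformly bounded variation form a compact subset of $L^1[t_0,t_0+T]$.

(c) Apply Cauchy's formula to $z(t,\xi)/[(\xi-\zeta)(\xi-\zeta')]$ on the cut plane. By (b) the large circle does not contribute, and the jump of $z$ across the cut is $2i\operatorname{Im}z$. ∎

A neuron with drive $-w^2$ rests exactly at the reversal potential and never feels the conductance. Thus $z(t,-w^2)=-w$ for every input, and

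$$h(t,\zeta)=\frac{z(t,\zeta)+w}{\zeta+w^2}$$

is analytic on the cut plane, with $|h|\le C/(1+|k|)$. From (3),

$$\dot h=1-(2w+g)h+(\zeta+w^2)h^2 .\tag{6}$$

Put $m=\operatorname{Im}z/[\pi(\eta+w^2)]>0$. Then (5) with $\zeta'=-w^2$, and (4), become

$$h(t,\zeta)=\int_0^\infty\frac{m(t,\eta)}{\eta-\zeta}\,d\eta,\qquad r(t)=\int_0^\infty M(\eta)\,m(t,\eta)\,d\eta .\tag{7}$$

For two inputs, the difference $D=h-\tilde h$ satisfies $\dot D=(\tilde g-g)\tilde h+(z+\tilde z-g)D$. Taking $t_0$ before both events, we obtain

$$D(t,\zeta)=\int_{t_0}^t(\tilde g-g)(s)\,\tilde h(s,\zeta)\exp\Big(\int_s^t(z+\tilde z-g)\,dt'\Big)ds .\tag{8}$$

### 3.2 Linear response

Let $g=\epsilon u$ with $0\le\epsilon\le1$. The derivative $\delta=\partial z/\partial\epsilon$ satisfies $\dot\delta=(2z-g)\delta-u(z+w)$. By Lemma 1(b) it is $O(1+k)$ for $k>0$, uniformly in $\epsilon$, so (4) may be differentiated under the integral sign. At $\epsilon=0$,

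$$\delta(t)=-(w+ik)\int_0^\infty e^{2iks}u(t-s)\,ds .$$

Restoring the tonic level by (2), the response to $\gamma+\epsilon u$ at a fixed time is

$$r(t)=f(\gamma)-\epsilon\int_0^\infty G_\gamma(s)u(t-s)\,ds+o(\epsilon),\tag{9}$$

where

$$G_\gamma=WP_c+\tfrac12P_c',\qquad P_c(s)=\frac1\pi\int_0^\infty L(c+x)\sin(2s\sqrt x)\,dx .\tag{10}$$

The kernel $G_\gamma$ is bounded and continuous. For $\operatorname{Re}\lambda>0$,

$$\widehat G(\lambda):=\int_0^\infty G_0(s)e^{-2\lambda s}ds=\frac{w+\lambda}{2\pi}\int_0^\infty\frac{\sqrt\eta\,L(\eta)}{\eta+\lambda^2}\,d\eta .$$

Stieltjes inversion recovers $M$ from the boundary values of $\widehat G$. For almost every $k>0$,

$$M(k^2)=\frac{(w+ik)\widehat G(-ik)-(w-ik)\widehat G(ik)}{ik}.\tag{11}$$

## 4 Neural masses without rebound: analysis

### 4.1 Event related rebound

A function $\phi$ on $(0,\infty)$ is *completely monotone* if $(-1)^j\phi^{(j)}\ge0$ for all $j\ge0$. By Bernstein's theorem this holds if and only if $\phi$ is the Laplace transform of a positive measure on $[0,\infty)$, which is then unique [15]. Products and positive mixtures of such functions are completely monotone.

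**Theorem 1.** *For the population of §3 the following are equivalent.*

(i) *It is rebound-free.*

(ii) *It obeys the comparison principle.*

(iii) *$M(\eta)=(\eta+v_{\rm syn}^2)L(\eta)$ is completely monotone on $(0,\infty)$.*

*If (iii) fails, then at some tonic level a rectangular pulse of arbitrarily small amplitude produces an overshoot.*

Complete monotonicity plays a related role for functions of Stieltjes matrices [16]. The second step below is in the spirit of Schoenberg's theorem on radial positive definite functions [17].

*Proof.* Comparison with the constant input shows that (ii) implies (i).

*Step 1: (iii) implies (ii).* Condition (iii) survives the shift (2), so we take $\gamma=0$. Let $g\le\tilde g$, put $\zeta=-a$ in (8), and regard each factor as a function of $a>0$.

By (7), $\tilde h(s,-a)$ is completely monotone. By (5), so are $-\partial_az(t',-a)$ and $-\partial_a\tilde z(t',-a)$. The exponential factor $E(a)$ in (8) therefore satisfies $-E'=\psi E$ with $\psi$ completely monotone. Leibniz's rule and induction show that $E$ is completely monotone. Since $\tilde g-g\ge0$, the same holds for $D(t,-a)$. By (7) this says that

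$$\int_0^\infty\frac{m-\tilde m}{(\eta+a)^j}\,d\eta\ge0,\qquad a>0,\quad j=1,2,\dots$$

Fix $\beta>0$, set $a=j/\beta$, multiply by $a^j$ and let $j\to\infty$. The integrand is dominated by $(m+\tilde m)/(1+\beta\eta)$, so

$$\int_0^\infty e^{-\beta\eta}m\,d\eta\ \ge\ \int_0^\infty e^{-\beta\eta}\tilde m\,d\eta .\tag{12}$$

Now $M(\eta)=\int e^{-\beta\eta}\sigma(d\beta)$ with $\sigma\ge0$, and $\sigma$ has no atom at $0$ because $L$ is integrable. Integrating (12) against $\sigma$ gives $r\ge\tilde r$.

For the converse, suppose that some $G_\gamma$ is negative on an interval. By (9), a rectangular pulse at the corresponding lags gives an overshoot for all small amplitudes. It remains to show that if $G_\gamma\ge0$ for every $\gamma$ then (iii) holds. By (10) and $P_c(0)=0$, this hypothesis gives

$$s\mapsto e^{2Ws}P_c(s)\ \text{ is non-negative and non-decreasing, for every }W\ge w.\tag{13}$$

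*Step 2: (13) implies that $L$ is completely monotone.* Let $\mathcal C$ be the set of smooth real functions $\ell$ on $[0,\infty)$, integrable together with all their derivatives, such that

$$\int_0^\infty\ell(c+x)\sin(2s\sqrt x)\,dx\ge0\qquad\text{for all }c,s\ge0 .$$

For $\ell\in\mathcal C$ and $c\ge0$ put

$$A(s)=\int_0^\infty\ell(c+x)\frac{\cos(2s\sqrt x)}{\sqrt x}\,dx=\int_{-\infty}^\infty\ell(c+k^2)e^{2iks}\,dk .$$

For $s\ge0$ we have $A'\le0$ by the definition of $\mathcal C$, and $A(\infty)=0$ by the Riemann–Lebesgue lemma. Hence the even function $A$ is non-negative.

This has two consequences. Fourier inversion at $k=0$, with a Gaussian summation factor, gives $\ell(c)\ge0$. Integration by parts gives

$$-\int_0^\infty\ell'(c+x)\sin(2s\sqrt x)\,dx=sA(s)\ge0,$$

so that $-\ell'\in\mathcal C$. By induction every member of $\mathcal C$ is completely monotone.

By (13), the function $\int\chi(c)L(\eta+c)\,dc$ belongs to $\mathcal C$ for every non-negative $\chi\in C_c^\infty(0,\infty)$. Letting $\chi$ tend to a unit mass at $0$, we find that $(-1)^jL^{(j)}\ge0$ as distributions on $(0,\infty)$. A distribution all of whose derivatives are measures is smooth, so $L$ is completely monotone.

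*Step 3: (13) implies (iii).* By Step 2 we may write

$$L(\eta)=\int e^{-\beta(\eta+w^2)}\rho(d\beta)$$

for a positive measure $\rho$ on $(0,\infty)$. Finiteness of the rate gives $\int\beta^{-3/2}e^{-\beta w^2}\rho(d\beta)<\infty$. Using

$$\int_0^\infty e^{-\beta x}\sin(2s\sqrt x)\,dx=\sqrt\pi\,s\,\beta^{-3/2}e^{-s^2/\beta}$$

and putting $s=Wx$, the function in (13) becomes

$$\Pi_W(x)=\int\frac x\beta\cdot\frac{W}{\sqrt{\pi\beta}}\,e^{-W^2(x-\beta)^2/\beta}\,\rho(d\beta).$$

We claim that $\Pi_W\to\rho$ as distributions on $(0,\infty)$ when $W\to\infty$. Integrate against $\phi\in C_c^\infty(0,\infty)$, doing the $x$ integral first. Apart from the factor $x/\beta$, the kernel is a Gaussian density with mean $\beta$ and variance $\beta/(2W^2)$. For $\beta$ in a compact neighbourhood of $\operatorname{supp}\phi$, the inner integral therefore converges boundedly to $\phi(\beta)$. For the remaining $\beta$ there is $\varepsilon>0$ with $(x-\beta)^2/\beta\ge\varepsilon(1+\beta)$ on $\operatorname{supp}\phi$. Their contribution is at most

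$$CWe^{-\varepsilon W^2}\int\beta^{-3/2}e^{-\varepsilon W^2\beta}\rho(d\beta),$$

which tends to zero. This proves the claim.

Each $\Pi_W$ is non-decreasing, so $\rho=R(\beta)\,d\beta$ with $R$ non-negative and non-decreasing. Integration by parts now gives

$$M(\eta)=R(0+)+\int_{(0,\infty)}e^{-\beta(\eta+w^2)}\,dR(\beta),$$

which is completely monotone. ∎

The criterion is easy to apply. It requires $L$ itself to be completely monotone on $\eta>0$. A Lorentzian with centre $\eta_0$ and half-width $\Delta$ fails, because its inverse Laplace transform $\pi^{-1}e^{\eta_0\beta}\sin\Delta\beta$ changes sign. Gaussian and compactly supported densities fail because they decay faster than every exponential. In contrast $L\propto e^{-\beta\eta}/(\eta+w^2)$ on $\eta>0$ is rebound-free, so a heavy tail is not needed.

The reversal potential can also act as a switch. If $L\propto(\eta+a)^{-q}$ on $\eta>0$, with $a>0$ and $q>3/2$, then the inverse Laplace transform of $M$ is a positive multiple of

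$$e^{-a\beta}\beta^{q-2}\big[q-1+(w^2-a)\beta\big].$$

This population is rebound-free precisely when $v_{\rm syn}\le-\sqrt a$.

**Corollary 1.** *In a rebound-free population the spontaneous rates $\sqrt\eta/\pi$ of the neurons with $\eta>0$ have coefficient of variation at least $\sqrt{4/\pi-1}\approx0.52$. The constant is best possible.*

*Proof.* A completely monotone density is a mixture of exponential densities. Thus $\eta=XY$, with $X$ standard exponential and $Y>0$ independent of $X$. Since $\mathbb E\sqrt X=\sqrt\pi/2$,

$$\frac{\mathbb E\eta}{(\mathbb E\sqrt\eta)^2}=\frac4\pi\,\frac{\mathbb EY}{(\mathbb E\sqrt Y)^2}\ge\frac4\pi .$$

Equality is approached by $L\propto e^{-\beta\eta}/(\eta+w^2)$ as $\beta\to\infty$. ∎

### 4.2 Exact firing rate equations

It is known that rational densities give closed ODEs by the method of residues [9, 10, 11]. The next result supplies the converse and the minimal dimension. This is the degree of $M$, which can be smaller than that of $L$.

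**Theorem 2.** *The population of §3 has an exact neural mass of dimension $n$ if and only if $M$ agrees on $(0,\infty)$ with a rational function of degree at most $n$.*

*Proof.* Let $M$ be rational. Integrability of $L$ excludes poles on $[0,\infty)$ and forces $M(\infty)=0$. Hence

$$M(\eta)=\sum_j\sum_{l=0}^{n_j-1}\frac{B_{jl}}{(\eta-\zeta_j)^{l+1}},\qquad \sum_jn_j=\deg M .$$

By (7), $r=\sum B_{jl}h_{jl}$, where $h_{jl}$ is the $l$th Taylor coefficient of $h(t,\cdot)$ at $\zeta_j$. Expanding (6) about $\zeta_j$ gives a closed polynomial system for $h_{j0},\dots,h_{j,n_j-1}$. Real poles give real variables and conjugate poles give conjugate variables. There are thus $\deg M$ real equations, and trivial ones may be added if $\deg M<n$.

Conversely, linearise an exact neural mass at $x_0$ and compare its response to rectangular pulses with (9). This gives

$$G_0(s)=-H_x\,e^{sF_x}F_g,$$

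with the derivatives evaluated at $(x_0,0)$. Hence $\widehat G=p/q$ for real polynomials with $\deg p<\deg q\le n$. By (11),

$$M(k^2)=\frac{(w+ik)p(-ik)q(ik)-(w-ik)p(ik)q(-ik)}{ik\,q(ik)q(-ik)} .$$

The numerator is odd in $k$ and has degree at most $2n$. After cancelling $k$ we have a ratio of polynomials in $k^2$ of degree at most $n$. ∎

For a Lorentzian $\deg M=2$, so the complex order parameter of [6] cannot be reduced further. However, degree one also occurs.

**Corollary 2.** *An exact one dimensional neural mass exists if and only if, for some $a,B>0$,*

$$L(\eta)=\frac{B}{(\eta+v_{\rm syn}^2)(\eta+a)},\qquad\eta>0 .$$

*All these populations are rebound-free, and their rate obeys*

$$\dot r=B-(2|v_{\rm syn}|+g)\,r+\frac{v_{\rm syn}^2-a}{B}\,r^2 .\tag{14}$$

*Proof.* The admissible functions of degree one are $M=B/(\eta+a)$, and they are completely monotone. By (7), $r=Bh(t,-a)$, so (14) is (6). ∎

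The choice $a=B=v_{\rm syn}^2$ puts all the mass of $L$ on $\eta>0$, so that every neuron is an intrinsic oscillator. Its rate satisfies

$$\dot r=v_{\rm syn}^2-(2|v_{\rm syn}|+g)\,r .\tag{15}$$

This is a shunting equation of the kind postulated in [2]. Equivalently, $\tau_0\dot r=-r+f(g)$ with $\tau_0=(2|v_{\rm syn}|+g)^{-1}$ and $f=v_{\rm syn}^2\tau_0$. Since it holds for every input, it remains exact when the loop is closed by the synapse $(1+\alpha^{-1}d/dt)^2g=\kappa r$, for any $\alpha,\kappa>0$.

Synchrony still varies in this population. A very brief pulse of area $S$ acts as $v+w\mapsto e^{-S}(v+w)$, and for large $S$ it brings the Kuramoto order parameter arbitrarily close to the unit circle. The rate nevertheless recovers along a single exponential.

No such example exists with current based input. If $g(v+w)$ in (1) is replaced by a current $J(t)\ge0$, the proofs of Lemma 1 and (9) go through and give the kernel $P_0$ in place of $G_0$. Since $P_0(0)=0$ and $P_0'(0)>0$, this is never a single exponential.

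### 4.3 Rebound of finite duration

We next ask whether the effect of an event can come to an exact end. The estimate (16) below is a form of the elementary half of the local Borg–Marchenko theorem [14].

**Theorem 3.** *The population of §3 has memory $\tau$ if and only if $M$ agrees on $(0,\infty)$ with an entire function satisfying $|M(k^2)|\le Ce^{2\tau|\operatorname{Im}k|}$ for all complex $k$.*

*Proof.* If the memory is $\tau$, then (9) gives $G_0(s)=0$ for $s>\tau$. Equation (11) becomes

$$M(k^2)=2\int_0^\tau G_0(s)\Big(\cos2ks+w\,\frac{\sin2ks}{k}\Big)ds,$$

which is entire in $k^2$ and has the stated bound.

Conversely, let $g=\tilde g$ on $[t-\tau,t]$. Only $s\le t-\tau$ contributes to (8), so Lemma 1(b) gives

$$|D|\le\frac{C}{1+|k|}\,e^{-2\tau\operatorname{Im}k},\qquad\operatorname{Im}k\ge0 .\tag{16}$$

The function $\Psi(k)=kM(k^2)D$ is therefore bounded and continuous on the closed upper half-plane, and analytic inside. It is integrable on the real axis because $\int\sqrt\eta\,L<\infty$. By (7) and conjugation symmetry,

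$$r(t)-\tilde r(t)=\frac1{\pi i}\int_{-\infty}^\infty\Psi(k)\,dk .$$

For $\epsilon>0$ the integral of $\Psi(k)(1-i\epsilon k)^{-2}$ vanishes, as we see by closing the contour above. Dominated convergence as $\epsilon\to0$ gives $r(t)=\tilde r(t)$. ∎

An example is

$$L(\eta)\propto\frac{\sin^2(\tau\sqrt\eta)}{\eta\,(\eta+v_{\rm syn}^2)},\qquad\eta>0 .$$

However large the event, the rate of this population is exactly at baseline from a time $\tau$ after the event ends.

Finite memory always comes with rebound. If $M=\int e^{-\beta\eta}\sigma(d\beta)$ were entire, with $\sigma$ positive and non-zero on $(0,\infty)$, it would grow at least exponentially as $\eta\to-\infty$. The bound in Theorem 3 excludes this.

### 4.4 Interacting populations

Consider finitely many rebound-free populations, each with its own density, reversal potential and stationary rate function $f_i$. We take the tonic levels to be zero, and couple the populations for $t>0$ by

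$$g_i(t)=\sum_j\kappa_{ij}\int_0^\infty s_{ij}(t')\,r_j(t-t')\,dt',\qquad\kappa_{ij}\ge0 .\tag{17}$$

The $s_{ij}$ are probability densities of bounded variation, such as α-functions with or without delay. For $t\le0$ we prescribe a *history*, in which each $g_i$ is non-negative, compactly supported and of bounded variation.

Since $0\le r_j\le f_j(0)$, the right side of (17) is bounded and Lipschitz in $t$, with constants independent of the input. From (7), (8) and Lemma 1(b),

$$|r_j(t)-\tilde r_j(t)|\le C\int_{t_0}^t|g_j-\tilde g_j|$$

on bounded time intervals, for inputs of uniformly bounded variation. Picard iteration therefore converges to a unique global solution.

The steady states of the corresponding classical model are the fixed points of

$$\Phi_i(g)=\sum_j\kappa_{ij}f_j(g_j).$$

This map is continuous, bounded and order reversing. Hence $g^-=\lim_{l\to\infty}\Phi^{2l}(0)$ exists, and both $g^-$ and $g^+=\Phi(g^-)$ are fixed by $\Phi\circ\Phi$.

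We call a non-constant periodic function $p$ a *stable rhythm* if, for a non-empty $L^1$-open set of histories, every locally uniform limit of translates $g(t_l+\cdot)$ with $t_l\to\infty$ is a translate of $p$.

Theorem 1 lets us apply two arguments from the theory of monotone systems to the spiking network: the small gain argument of Angeli and Sontag [18], and Hirsch's exclusion of attracting cycles [19].

**Theorem 4.** *Suppose that all the populations in (17) are rebound-free.*

(a) *Every solution satisfies, componentwise,*

$$g^-\le\liminf_{t\to\infty}g\le\limsup_{t\to\infty}g\le g^+ .$$

*In particular, if $\Phi\circ\Phi$ has only one fixed point then every solution converges to it, whatever the synaptic filters.*

(b) *Two populations with $\kappa_{11}=\kappa_{22}=0$ have no stable rhythm.*

*Proof.* (a) First consider one population, started at zero conductance, whose input is eventually equal to a constant $\gamma$. Define $W$ and $c$ by (2). For $a>0$ we have $z(t,-a)\le0$, so $z(t,-a)$ converges to the stable equilibrium $\gamma/2-\sqrt{c+a}$ of (3). For $a\ne w^2$ it follows that

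$$\int_0^\infty\frac{m(t,\eta)}{\eta+a}\,d\eta\to\frac1{W+\sqrt{c+a}}=\int_0^\infty\frac{m_\gamma(\eta)}{\eta+a}\,d\eta,\qquad m_\gamma=\frac{\sqrt{(\eta-c)_+}}{\pi(\eta+w^2)} .$$

The measures $m\,d\eta/(\eta+1)$ thus have bounded mass. The functions $(\eta+1)/(\eta+a)$ span a dense subspace of $C[0,\infty]$, so $\int e^{-\beta\eta}m\to\int e^{-\beta\eta}m_\gamma$ for each $\beta>0$. By (12) these integrals are bounded by their values for zero input. Dominated convergence with respect to $\sigma$ gives $r(t)\to f(\gamma)$.

Now let $\underline g$ and $\overline g$ be the lower and upper limits of a solution of (17). Comparison with eventually constant inputs, and continuity of $f_j$, give

$$f_j(\overline g_j)\le\liminf r_j\le\limsup r_j\le f_j(\underline g_j).$$

Hence $\underline g\ge\Phi(\overline g)$ and $\overline g\le\Phi(\underline g)$. Iterating these inequalities from $\underline g\ge0$ proves (a).

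(b) Write $g\preceq\tilde g$ if $g_1\le\tilde g_1$ and $g_2\ge\tilde g_2$. By the comparison principle each Picard step preserves this order, so ordered histories give ordered solutions.

Suppose that $p$ is a stable rhythm, and let $g$ have its history in the associated open set. For $\epsilon>0$ the translate $g(\cdot+\epsilon)$ is also a solution. Let $y$ be the solution whose history is the pointwise $\preceq$-maximum of these two histories. For small $\epsilon$ this history lies in the open set, and $y$ dominates both solutions.

By the Lipschitz bound we may choose $t_l\to\infty$ such that $g(t_l+\cdot)\to p(\cdot+\vartheta)$ and $y(t_l+\cdot)\to p(\cdot+\vartheta')$. Then $p(\cdot+\vartheta')$ dominates both $p(\cdot+\vartheta)$ and $p(\cdot+\vartheta+\epsilon)$. Translates of a periodic function have equal means, so all three coincide. Thus every small $\epsilon$ is a period of $p$, and $p$ is constant. This is a contradiction. ∎

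Post-inhibitory rebound has long been proposed as a source of rhythms in reciprocally inhibitory circuits [20]. Part (b) shows that in the present model it is necessary, at the population level, in at least one of the two populations.

## 5 Discussion

The need for a synchrony variable in an exact neural mass depends on how the heterogeneity is matched to the reversal potential. The neurons and synapses of [6] give a two dimensional ringing model for one density and the first order shunting equation (15) for another. In each of Theorems 1–3, a condition forced by the response to weak pulses turns out to be sufficient for inputs of every size.

Rebound-free populations are special. Their density of drives must decrease on $\eta>0$, and by Corollary 1 their firing rates must be widely dispersed. They nevertheless form an infinite dimensional convex family. By Theorem 2 only its rational members have a finite dimensional reduction, yet Theorem 4 constrains the network dynamics of all of them.

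We have treated noise-free neurons with one negative reversal potential per population, started from the asynchronous state and then subjected to arbitrary events. Initial phases tailored to the individual drives are not covered. The proofs also rely on a drive at which a resting neuron does not feel the synapse. There is no such drive when a population receives both excitatory and inhibitory conductances, and the corresponding classification for that case remains open.

## References

1. H R Wilson and J D Cowan. Excitatory and inhibitory interactions in localized populations of model neurons. *Biophysical Journal*, 12:1–24, 1972.
2. S Grossberg. Contour enhancement, short term memory, and constancies in reverberating neural networks. *Studies in Applied Mathematics*, 52:213–257, 1973.
3. E Ott and T M Antonsen. Low dimensional behavior of large systems of globally coupled oscillators. *Chaos*, 18:037113, 2008.
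4. T B Luke, E Barreto, and P So. Complete classification of the macroscopic behavior of a heterogeneous network of theta neurons. *Neural Computation*, 25:3207–3234, 2013.
5. E Montbrió, D Pazó, and A Roxin. Macroscopic description for networks of spiking neurons. *Physical Review X*, 5:021028, 2015.
6. S Coombes and Á Byrne. Next generation neural mass models. arXiv:1607.06251, 2016.
7. F Devalle, A Roxin, and E Montbrió. Firing rate equations require a spike synchrony mechanism to correctly describe fast oscillations in inhibitory networks. *PLoS Computational Biology*, 13:e1005881, 2017.
8. P Clusella, E Köksal-Ersöz, J Garcia-Ojalvo, and G Ruffini. Comparison between an exact and a heuristic neural mass model with second order synapses. arXiv:2206.07521, 2022.
9. V Klinshov, S Kirillov, and V Nekorkin. Reduction of the collective dynamics of neural populations with realistic forms of heterogeneity. *Physical Review E*, 103:L040302, 2021.
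10. V Pyragas and K Pyragas. Mean-field equations for neural populations with q-Gaussian heterogeneities. arXiv:2201.11493, 2022.
11. B Pietras and E Montbrió. Heterogeneous populations of quadratic integrate-and-fire neurons: on the generality of Lorentzian distributions. arXiv:2409.18278, 2024.
12. R Gast, S Takasu, H Schmidt, and A Kennedy. A multi-ensemble mean-field reduction method for networks of globally coupled phase oscillators with arbitrary parameter distributions. arXiv:2607.09516, 2026.
13. B W Knight. Dynamics of encoding in a population of neurons. *Journal of General Physiology*, 59:734–766, 1972.
14. B Simon. A new approach to inverse spectral theory, I. Fundamental formalism. *Annals of Mathematics*, 150:1029–1057, 1999.
15. R L Schilling, R Song, and Z Vondraček. *Bernstein Functions: Theory and Applications*. De Gruyter, second edition, 2012.
16. C A Micchelli and R A Willoughby. On functions which preserve the class of Stieltjes matrices. *Linear Algebra and its Applications*, 23:141–156, 1979.
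17. I J Schoenberg. Metric spaces and completely monotone functions. *Annals of Mathematics*, 39:811–841, 1938.
18. D Angeli and E D Sontag. Monotone control systems. *IEEE Transactions on Automatic Control*, 48:1684–1698, 2003.
19. M W Hirsch. Stability and convergence in strongly monotone dynamical systems. *Journal für die reine und angewandte Mathematik*, 383:1–53, 1988.
20. D H Perkel and B Mulloney. Motor pattern production in reciprocally inhibitory neurons exhibiting postinhibitory rebound. *Science*, 185:181–183, 1974.
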